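\documentclass[]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}

\title{A characterisation of additive approximation schemes for the difference between lattice submodular functions in the oracle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimisation of $f-g$ to additive error $\varepsilon$, where $f$ and $g$ are lattice submodular, $f$ is given by a value oracle, and $g$ takes values in $[0,1]$. Let $Q$ be the number of queries needed, for the worst $f$ and error $\varepsilon/2000$, by the best algorithm designed for the particular function $g$. We give a polynomial time procedure that samples modular lower bounds of $g$ from value queries, such that $(Q+2)^{O(\log(1/\varepsilon))}$ independent SubSup steps reach error $\varepsilon$ with probability at least $2/3$. The exponent depends on neither the number of variables nor the number of levels. It follows that a class of such functions $g$ admits a polynomial additive approximation scheme, for all submodular $f$, if and only if at every fixed accuracy its members are uniformly approximated by maxima of polynomially many modular functions. We also show that the order of the exponent is optimal for methods that cover the lattice by boxes on which $g$ is nearly modular.
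\end{abstract}

\section{Introduction}
Many problems in discrete optimisation weigh a submodular cost against a submodular benefit. Let $V=\{1,\ldots,n\}$ and $\X=\prod_{i\in V}\{0,\ldots,k_i-1\}$ with $k_i\ge2$, and let $K=\sum_ik_i$ measure the size of the problem. A function $f:\X\to\mathbb{R}$ is (lattice) submodular if
\begin{equation}
f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)
\end{equation}
for all $x,y$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. It is modular if it is a sum of functions of one variable. Our problem is to minimise $v=f-g$ for submodular $f$ and $g$. We assume neither monotonicity nor diminishing returns along a coordinate.

As an example, let $x_i$ be the strength of a sensor installed at site $i$. The information $g(x)$ is typically submodular because sensors overlap, and the price $f(x)$ because of bulk discounts. The function $g$ is fixed by the terrain, while prices change from one supplier to the next. For which terrains can we find a nearly optimal placement, whatever the prices are?

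The standard method is the SubSup procedure of Narasimhan and Bilmes \cite{nb}. One step of it replaces $g$ by a modular lower bound $h$ and minimises the submodular function $f-h$. Iyer and Bilmes \cite{ib} gave further majorisation-minimisation schemes and proved worst-case hardness. McMeel and Parpas \cite{mp} carried these schemes to the lattice using the greedy algorithm of Bach \cite{bach}, and they have since been refined through DC programming \cite{eoh,ohe}. For general $f$ and $g$ all of these guarantees are local. Branch and bound methods \cite{byrnes,kw} find a global minimum, but may take exponential time. We are not aware of a published characterisation of the functions $g$ for which the global problem is tractable. To state one, we need two quantities.

\begin{defn}[Query complexity]
For $\varepsilon\ge0$, let $Q_\varepsilon(g)$ be the least $Q$ for which some randomised algorithm, given any submodular $f$, evaluates $f$ at most $Q$ times and with probability at least $2/3$ returns $x$ with $v(x)\le\min v+\varepsilon$. The algorithm may depend on $g$ in any way, and its computation is not charged.
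\end{defn}

\begin{defn}[Number of lower bounds]
Let $N_\varepsilon(g)$ be the least $N$ for which there are modular functions $h_1,\ldots,h_N$ with $g-\varepsilon\le\max_jh_j\le g$ on $\X$.
\end{defn}

The lattice $\X$ is a ring family on fewer than $K$ elements, so a submodular function on it can be minimised in time polynomial in $K$ \cite{schrijver}. Making one SubSup step for each $h_j$ therefore gives
\begin{equation}\label{easy}
Q_\varepsilon(g)\le K^{O(1)}N_\varepsilon(g).
\end{equation}
Our main result is a constructive converse. A \emph{box} is a set $[a,b]=\{x:a\le x\le b\}$. Running times count evaluations, operations on real numbers and tosses of biased coins.

\begin{theorem}\label{main}
There are an absolute constant $C$ and a randomised procedure with the following property. Given $\varepsilon\in(0,1/2]$ and a value oracle for a submodular $g:\X\to[0,1]$, it runs in time polynomial in $K$ and $\log(1/\varepsilon)$, and returns a box $B$ and a modular function $h$ with $h\le g$ on $\X$. For every $x\in\X$,
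\begin{equation}\label{cover}
\Pr\big[x\in B\text{ and }g-h\le\varepsilon\text{ on }B\big]\ge\frac1T,
\qquad T=\big(Q_{\varepsilon/2000}(g)+2\big)^{C\log(1/\varepsilon)}.
\end{equation}
Hence, for every submodular $f$, the best of $t$ SubSup steps with independent samples $h$ is within $\varepsilon$ of $\min(f-g)$ with probability at least $1-e^{-t/T}$.
\end{theorem}

The procedure is not told the query complexity, and it never looks at $f$. Since the exponent depends only on $\varepsilon$, we obtain an exact description of the tractable classes.

\begin{theorem}\label{char}
Let $\mathcal G$ be any class of submodular functions with values in $[0,1]$, on lattices of any sizes. The following are equivalent, where each polynomial may depend on $\varepsilon$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, $Q_\varepsilon(g)$ is bounded on $\mathcal G$ by a polynomial in $K$.
\item[(b)] For every $\varepsilon>0$, $N_\varepsilon(g)$ is bounded on $\mathcal G$ by a polynomial in $K$.
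\item[(c)] For every $\varepsilon\in(0,1/2]$, restarted SubSup (Algorithm \ref{restart}) with a number of rounds polynomial in $K$ minimises $f-g$ to error $\varepsilon$ with probability at least $2/3$, for all $g\in\mathcal G$ and all submodular $f$.
\end{enumerate}
\end{theorem}

Thus, at fixed accuracy and up to a polynomial, nothing is gained from knowing $g$ in advance, from unlimited computation, or from any method other than SubSup steps.

Two earlier ideas are our starting point. Gupta et al.\ \cite{ghru} and Feldman et al.\ \cite{fkv} split a bounded submodular set function into $n^{O(1/\tau)}$ pieces with marginals at most $\tau$. Svitkina and Fleischer \cite{sf} and Goemans et al.\ \cite{ghim} prove query lower bounds by hiding a set in a minimum of three modular functions. We adapt the second construction to an arbitrary $g$, and find that $\tau$ of order $1/\log Q$ is enough to make progress. The splitting then has $Q^{O(\log n)}$ pieces, which is too many to separate polynomial from superpolynomial complexity. Most of our work goes into removing this $\log n$. We give each possible split a weight that is exponentially small in the progress it makes, and use a trial sample to discard all the splits except for a total weight of $O(\log Q)$. A second lower bound shows that the discarded splits were not needed.

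\subsection{Outline}
Section 2 introduces a measure of how far $g$ is from modular on a box, and relates it to the usual modular bounds. Section 3 states the algorithms. Section 4 proves the lower bounds and the two theorems, and then treats exact minimisation, the optimality of the exponent and constraints. Section 5 concludes.

\section{Preliminaries}
In this section $g$ is any real-valued submodular function. For $s\le t$, let $\partial_i^{s,t}g(x)$ be the change in $g$ when coordinate $i$ moves from $s$ to $t$ and the other coordinates are those of $x$. It does not depend on $x_i$, and submodularity gives
\begin{equation}\label{dd}
\partial_i^{s,t}g(x)\ge\partial_i^{s,t}g(y)\qquad\text{whenever }x\le y.
\end{equation}
We write $\osc_Bg=\max_Bg-\min_Bg$. The \emph{reflection} $x_i\mapsto k_i-1-x_i$ of all coordinates preserves submodularity and $Q_\varepsilon$, and exchanges the two ends of each box.

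\subsection{Upper and lower bounds}
We use the two kinds of modular bound on which the algorithms of \cite{ib,mp} are built. Let $B=[a,b]$. Raising one coordinate at a time and applying \eqref{dd} gives
\begin{equation}\label{upper}
g(x)\le g(a)+\sum_i\partial_i^{a_i,x_i}g(a)\qquad(x\in B).
\end{equation}

For a maximal chain $a=p_0<\cdots<p_r=b$, there is a unique modular function $h$ on $B$ that agrees with $g$ on the chain. This \emph{chain bound} satisfies $h\le g$ on $B$ \cite{bach}, as one sees by summing the increments of $g$ along $x\wedge p_0,\ldots,x\wedge p_r$ and applying \eqref{dd}.

For $S\subseteq V$, let $c_S$ be the corner of $B$ that equals $b$ on $S$ and $a$ elsewhere. The chain that raises the coordinates one after another has the bound
\begin{equation}
h_B(x)=g(a)+\sum_i\partial_i^{a_i,x_i}g(c_{\{1,\ldots,i-1\}}).
\end{equation}

\subsection{The defect of a box}
From now on $R$ is a uniformly random subset of $V$.

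\begin{defn}[Defect and width]
The defect of $B=[a,b]$ and the width of its coordinate $i$ are
\begin{align}
\gamma(B)&=2\,\E g(c_R)-g(a)-g(b),\\
w_i(B)&=\partial_i^{a_i,b_i}g(a)-\partial_i^{a_i,b_i}g(b).
\end{align}
We put $\lambda(B)=\max_iw_i(B)$.
\end{defn}

Both quantities are unchanged by reflection and by adding a modular function to $g$. Submodularity at $c_R$ and $c_{V\setminus R}$ gives $\gamma(B)\ge0$, and clearly $\gamma(B)\le2\osc_Bg$. By \eqref{dd}, widths are nonnegative and do not increase on passing to a smaller box.

\begin{lem}\label{drop}
Let $a_i\le t\le b_i$. Raising $a_i$ to $t$, or lowering $b_i$ to $t$, decreases $\gamma(B)$ by
\begin{equation}
\partial_i^{a_i,t}g(a)-\E\,\partial_i^{a_i,t}g(c_R),\qquad\text{respectively}\qquad
\E\,\partial_i^{t,b_i}g(c_R)-\partial_i^{t,b_i}g(b).
\end{equation}
Hence $\gamma$ does not increase on passing to a smaller box, fixing coordinate $i$ at any value decreases it by at most $w_i(B)$, and $w_i(B)\le2\gamma(B)$.
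\end{lem}
\begin{proof}
Raising $a_i$ moves $c_R$ only when $i\notin R$. This event has probability $1/2$ and is independent of $\partial_i^{a_i,t}g(c_R)$, which gives the first formula. The second follows by reflection. By \eqref{dd} both expressions are nonnegative and their sum is at most $w_i(B)$. Finally, the first with $t=b_i$ and the second with $t=a_i$ add up to $w_i(B)$, and each is at most $\gamma(B)$.
\end{proof}

For set functions it is known that a random corner controls a submodular function up to a constant factor \cite{fmv}. We need a statement of this kind for all the points of a box. Define the modular function
\begin{equation}
\mu_B(x)=g(a)+\sum_i\E\,\partial_i^{a_i,x_i}g(c_R).
\end{equation}

\begin{lem}\label{approx}
On $B$ we have $|g-\mu_B|\le\gamma(B)$ and $0\le g-h_B\le2\gamma(B)$.
\end{lem}
\begin{proof}
By \eqref{dd},
\begin{align*}
\sum_{i\in R}\partial_i^{a_i,x_i}g(c_R)&\le g(c_R\wedge x)-g(a),\\
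\sum_{i\notin R}\partial_i^{a_i,x_i}g(c_R)&\ge g(c_R\vee x)-g(c_R).
\end{align*}
Both sums have expectation $(\mu_B(x)-g(a))/2$. The points $c_R\wedge x$ and $c_R\vee x$ are random corners of $[a,x]$ and $[x,b]$. Taking expectations, we get
\[
\gamma([x,b])-\gamma(B)\le\mu_B(x)-g(x)\le\gamma([a,x]),
\]
and the first claim follows from Lemma \ref{drop}.

For the second, walk from $c_R$ to $b$ by raising the coordinates $i\notin R$ in increasing order, each first to $x_i$ and then to $b_i$. When $i$ is raised, the current point is above both $c_{\{1,\ldots,i-1\}}$ and $c_R$. Hence
\[
g(b)-g(c_R)\le\sum_{i\notin R}\partial_i^{a_i,x_i}g(c_{\{1,\ldots,i-1\}})+\sum_{i\notin R}\partial_i^{x_i,b_i}g(c_R).
\]
The last sum has the same expectation as $\sum_{i\in R}\partial_i^{x_i,b_i}g(c_R)$, which is at most $g(c_R)-g(c_R\wedge x)$. Also $2\,\E g(c_R\wedge x)\ge g(a)+g(x)$. Therefore
\[
g(b)-\E g(c_R)\le\frac{h_B(x)-g(a)}2+\E g(c_R)-\frac{g(a)+g(x)}2,
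\]
which rearranges to $g(x)-h_B(x)\le2\gamma(B)$.
\end{proof}

\section{Three algorithms}
By Lemma \ref{approx}, it is enough to sample a box of small defect that contains an unknown point $x$. We do this by halving the defect repeatedly. The halving routine is designed for a box with $\gamma(B)\le1$. It has one parameter $\omega\ge1$, which is a guess for the logarithm of the query complexity. We set
\begin{equation}\label{params}
\tau=\frac1{20000\,\omega},\qquad\beta=\frac{20}\tau,\qquad q=e^{-\beta\tau}=e^{-20}.
\end{equation}

Given $B=[a,b]$, we first estimate $\mu_B$. Draw $\lceil32n^2\tau^{-2}\ln(4K)\rceil$ independent copies of $R$, and let $\ell$ be defined like $\mu_B$ with the sample average in place of the expectation. Put $u=g-\ell$ and
\begin{equation}
\alpha_i(j)=\partial_i^{a_i,j}u(a),\qquad\alpha_i'(j)=-\partial_i^{j,b_i}u(b).
\end{equation}
Whatever the sample, \eqref{dd} shows that $\alpha_i$ is nondecreasing with $\alpha_i(a_i)=0$, and $\alpha_i'$ is nonincreasing with $\alpha_i'(b_i)=0$.

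\begin{defn}[Cuts]
For $a_i<j\le b_i$, the condition $z_i\ge j$ on a point $z$ is an \emph{up-cut} if $\lfloor\alpha_i(j)/\tau\rfloor>\lfloor\alpha_i(j-1)/\tau\rfloor$, and its \emph{gain} is $\alpha_i(j)$. For $a_i\le j<b_i$, the condition $z_i\le j$ is a \emph{down-cut} if $\lfloor\alpha'_i(j)/\tau\rfloor>\lfloor\alpha'_i(j+1)/\tau\rfloor$, and its gain is $\alpha_i'(j)$. A cut $e$ has \emph{weight} $\rho_e=\exp(-\beta\cdot\mathrm{gain}(e))$.
\end{defn}

The $r$th up-cut of a coordinate has gain at least $r\tau$, and so weight at most $q^r$. The same holds for down-cuts counted from the top. The cuts of one coordinate thus have total weight at most $4q$.

There may be far too many cuts to guess which of them $x$ satisfies. Algorithm \ref{mark} selects those that matter. It draws a few cuts as a trial, and marks the cuts that still give a visible increase of $u$ after the earlier trials.

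\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A box $B=[a,b]$, the function $u$ and its cuts.}
\Output{A set of marked cuts.}
\BlankLine
$y\leftarrow a$; $y'\leftarrow b$; $I\leftarrow\emptyset$\;
\For{$i=1,\ldots,n$}{
Call an up-cut $z_i\ge j$ \emph{live} if $\partial_i^{s,t}u(y)>\tau$ for some $a_i\le s<t\le j$\;
Call a down-cut $z_i\le j$ \emph{live} if $\partial_i^{s,t}u(y')<-\tau$ for some $j\le s<t\le b_i$\;
Mark the live cuts of coordinate $i$\;
Draw at most one of all the cuts of coordinate $i$, each $e$ with probability $\rho_e$\;
\If{a live cut, with threshold $j$, was drawn}{
Set $y_i\leftarrow j$ for an up-cut, or $y_i'\leftarrow j$ for a down-cut\;
Add $i$ to $I$ and mark all the cuts of coordinate $i$\;
}
}
\caption{Mark.}\label{mark}
\end{algorithm}

Algorithm \ref{halve} then either guesses all the marked cuts that $x$ satisfies and stops, or guesses one of them and starts again. The first option is likely enough to succeed when $x$ satisfies few cuts, and the second when it satisfies many. This is similar in spirit to the alternative between structured and spread set families in \cite{alwz}.

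\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A submodular function $g$, a box $B$ and a parameter $\omega$.}
\Output{A box contained in $B$.}
\BlankLine
\While{true}{
Compute $\ell$, $u$ and the cuts of $B$, and run Algorithm \ref{mark}\;
Let $W$ be the total weight of the marked cuts. If $W>1/\tau$, return $B$\;
\eIf{a fair coin shows heads}{
Select each marked cut $e$ independently with probability $\rho_e$\;
Return the box of points of $B$ that satisfy the selected cuts and no other marked cut (return $B$ if there are none)\;
}{
Select at most one marked cut, each $e$ with probability $\tau\rho_e$\;
If none is selected, return $B$. Otherwise replace $B$ by the box of its points that satisfy the selected cut\;
}
}
\caption{Halve.}\label{halve}
\end{algorithm}

Each repetition shrinks $B$, so there are at most $K$ of them and the time is polynomial in $K$ and $\omega$. Algorithm \ref{restart} is the complete method. One round of it, without the final minimisation, is the procedure of Theorem \ref{main}.

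\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Submodular $f$ and $g$ with $0\le g\le1$, and $\varepsilon\in(0,1/2]$.}
\Output{The recorded point with the least value of $f-g$.}
\BlankLine
\For{each round}{
Draw a positive integer $r$ with probability $2^{-r}$ and set $\omega\leftarrow\min(r,K+1)$\;
$B\leftarrow\X$; $G\leftarrow2$\;
\While{$G>\varepsilon/2$}{
$B\leftarrow\mathrm{Halve}(g/G,B,\omega)$; $G\leftarrow G/2$\;
}
Extend the chain defining $h_B$ to a maximal chain of $\X$, and let $h$ be its chain bound for $g$\;
Record a minimiser of $f-h$\;
}
\caption{Restarted SubSup.}\label{restart}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Hiding a point}
Both of our lower bounds come from the next lemma, which fits the construction of \cite{sf,ghim} to an arbitrary real-valued submodular $g$.

\begin{lem}\label{hide}
Let $B=[a,b]$, let $\ell$ be modular, and put $u=g-\ell$. Suppose that each $\alpha_i(j)=\partial_i^{a_i,j}u(a)$ is nondecreasing in $j$, and write $\alpha(z)=\sum_i\alpha_i(z_i)$. Let $M\ge\max_Bu-u(a)$ and $\theta,\delta\ge0$. Say that $z\in B$ \emph{detects} $p\in B$ if
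\begin{equation}\label{detect}
\alpha(z\wedge p)>\theta\qquad\text{and}\qquad\alpha(z)-\alpha(z\wedge p)<M-\theta.
\end{equation}
If $p$ is a random point of $B$ that each fixed $z$ detects with probability at most $\eta$, then
\begin{equation}
\Pr[u(p)-u(a)>\theta+\delta]\le\tfrac32\,(Q_\delta(g)+1)\,\eta.
\end{equation}
\end{lem}
\begin{proof}
Add a constant to $\ell$ so that $u(a)=0$. On $B$ consider the modular functions
\[
m_1(z)=\alpha(z),\qquad m_2(z)=\theta+\alpha(z)-\alpha(z\wedge p),\qquad m_3(z)=M,
\]
and put $f_*=\ell+\min(m_1,m_3)$ and $f_p=\ell+\min(m_1,m_2,m_3)$. For $s\le t$ the difference $m_s-m_t$ is nondecreasing, so
\[
m_s(x)-m_s(x\wedge y)\ge m_t(x)-m_t(x\wedge y)=m_t(x\vee y)-m_t(y).
\]
Take $s$ and $t$ to attain the minimum at $x$ and $y$, exchanging $x$ and $y$ if necessary. This shows that $f_*$ and $f_p$ are submodular, as in Topkis \cite{topkis}. They differ exactly at the points that detect $p$. By \eqref{upper} we have $f_*\ge g$ on $B$, while $f_p(p)-g(p)\le\theta-u(p)$.

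Let $P(z)=(z\vee a)\wedge b$. Extend each of these functions $f$ to $\X$ as
\[
f(P(z))+\osc_\X g\cdot\big(\mathbf 1[z\not\le b]+\mathbf 1[z\not\ge a]\big).
\]
The map $P$ preserves $\wedge$ and $\vee$, and the two indicators are submodular. So the extensions are submodular, and $f_*\ge g$ on all of $\X$.

Run an algorithm attaining $Q_\delta(g)$ on $f_*$, with coins independent of $p$. Its queries and its output are at most $Q_\delta(g)+1$ points $z$. Except with probability $(Q_\delta(g)+1)\eta$, none of the points $P(z)$ detects $p$. In that case the run on $f_p$ with the same coins is identical, and its output has $f_p-g\ge0$. If $u(p)>\theta+\delta$, then $\min(f_p-g)<-\delta$ and this output is wrong. For every $p$ the algorithm is right with probability at least $2/3$, and the claim follows.
\end{proof}

Our first application shows that a box with narrow coordinates has small defect, unless the query complexity is large.

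\begin{lem}\label{narrow}
If $\delta\ge0$ and $\omega\ge1+\ln(Q_\delta(g)+1)$, then every box satisfies
\begin{equation}
\gamma(B)\le\max\{48\,\delta,\ 1200\,\omega\,\lambda(B)\}.
\end{equation}
\end{lem}
\begin{proof}
Write $\gamma=\gamma(B)$ and $\lambda=\lambda(B)$, and assume $\gamma>48\delta$. Then $\lambda>0$ by Lemma \ref{drop}. We first find a smaller box on which $g$ is a modular function plus a monotone function whose range is comparable to the defect.

Let $R_t$ contain each index independently with probability $t$, and put
\[
F(t)=\E g(c_{R_t})-(1-t)g(a)-tg(b).
\]
The derivative of $\E g(c_{R_t})$ is $\sum_i\E\,\partial_i^{a_i,b_i}g(c_{R_t})$, so $F$ is concave by \eqref{dd} (compare \cite{ccpv}). We have $F(0)=F(1)=0$ and $F(1/2)=\gamma/2$. After a reflection if necessary, $F(1/3)\ge F(2/3)\ge\gamma/3$.

Let $S=R_{2/3}$ and $B'=[a,c_S]$. On $B'$ take $\ell(z)=g(a)+\sum_i\partial_i^{a_i,z_i}g(c_S)$. Then $u=g-\ell$ is nondecreasing with $u(a)=0$, and each $\alpha_i$ is nondecreasing and at most $\lambda$. Put $M=u(c_S)$ and $\gamma'=\gamma(B')$. Averaging over $S$,
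\begin{align*}
\E\gamma'&=2F(1/3)-F(2/3)\ge F(2/3),\\
\E M&=F(2/3)-\tfrac23F'(2/3)\le3F(2/3),
\end{align*}
where the last step uses concavity and $F(1)=0$. So we can fix $S$ with $\gamma'-M/6\ge F(2/3)/2\ge\gamma/6$. In particular $\gamma'\ge\gamma/6>8\delta$ and $M\le6\gamma'$.

Let $p$ be a uniformly random corner of $B'$, and let $\theta=M/2+\gamma'/4$. Since $u(p)\le M$ and $\E u(p)=(M+\gamma')/2$,
\[
\Pr[u(p)>\theta+\delta]\ge\Pr\Big[u(p)>\frac M2+\frac{3\gamma'}8\Big]\ge\frac{\gamma'}{4M}\ge\frac1{24}.
\]

Fix $z\in B'$. The variable $Y=2\alpha(z\wedge p)-\alpha(z)$ is the sum of the numbers $\alpha_i(z_i)\in[0,\lambda]$ with independent random signs. If $z$ detects $p$, then $\alpha(z)>0$ and \eqref{detect} gives $Y>\xi$, where $\xi=\max\{\gamma'/2,\alpha(z)-M\}$. As $\alpha(z)\le\xi+M\le13\xi$, Hoeffding's inequality yields
\[
\Pr[Y>\xi]\le\exp\Big(-\frac{\xi^2}{2\lambda\alpha(z)}\Big)\le\exp\Big(-\frac{\xi}{26\lambda}\Big)\le\exp\Big(-\frac\gamma{312\lambda}\Big).
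\]
Lemma \ref{hide} now gives $\gamma/\lambda\le312\ln\big(36(Q_\delta(g)+1)\big)\le1200\,\omega$.
\end{proof}

The ratio $\gamma/\lambda$ alone cannot decide whether the problem is polynomial, as the following example shows.

\begin{exmp}[Districts]
Take $m$ districts with $r\ge2$ binary sensor sites each, and let $g$ be the fraction of districts that contain a sensor. On the whole cube, $\gamma/\lambda$ lies between $m/2$ and $m$ for every $r$. Choosing one site in each district gives $N_0(g)\le r^m$. Now apply Lemma \ref{hide} with $\ell=0$, $M=1$, $\theta=3/4$, $\delta=1/5$, and $p$ consisting of one random site in each district. A detecting set has fewer than $5m/4$ elements, of which more than $3m/4$ are in $p$. So we may take $\eta=2^{5m/4}r^{-3m/4}$, and $Q_{1/5}(g)+1\ge\frac23(r^3/32)^{m/4}$. Pad with unused sites up to a total of $n$, and let $m=\lfloor\log_2n\rfloor$. The complexity is then polynomial for $r=2$, and $n^{\Omega(\log n)}$ for $r=\lfloor n/m\rfloor$.
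\end{exmp}

\subsection{Halving the defect}
Throughout this subsection, $\delta=1/1000$, $\omega\ge1+\ln(Q_\delta(g)+1)$, and $B=[a,b]$ has $\gamma(B)\le1$.

Call the estimate $\ell$ of Section 3 \emph{accurate} if $|\ell-\mu_B|\le\tau/4$ on $B$. Each sampled value $\partial_i^{a_i,j}g(c_R)$ lies in a fixed interval of length at most $w_i(B)\le2$. By Hoeffding's inequality its average has error above $\tau/(4n)$ with probability at most $1/(2K)$. Hence $\ell$ is accurate with probability at least $1/2$. In that case Lemmas \ref{approx} and \ref{drop} give two facts:
\begin{enumerate}
\item[(A1)] $\osc_Bu\le3$.
\item[(A2)] Imposing a cut $e$ decreases $\gamma$ by at least $\mathrm{gain}(e)-\tau/2\ge\mathrm{gain}(e)/2$.
\end{enumerate}

For the next three lemmas we fix an accurate $\ell$ and study Algorithm \ref{mark}. Let $A\supseteq I$ be the set of coordinates at which some cut, live or not, is drawn. The draws at different coordinates are independent, and $\Pr[i\in A]\le4q$. We take $R$ independent of them. The first lemma is a form of the principle from \cite{fmv} that a sparse random change cannot decrease a submodular function by much.

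\begin{lem}\label{loss}
Fix $x\in B$. There are random variables $L,L'\ge0$, determined by $A$ and $R$, with $\E L,\E L'\le48q$ and the following properties.
\begin{enumerate}
\item If $z\in B$ has $z_k\le x_k$ for all $k\notin R$, then raising any set of coordinates $i\in A$ with $z_i=x_i$, within $B$, decreases $u$ by at most $L$.
\item If $z\in B$ has $z_k\ge x_k$ for all $k\in R$, then lowering any set of coordinates $i\in A$ with $z_i=x_i$, within $B$, decreases $u$ by at most $L'$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $z^+=x\vee c_{R\cup A}$, and put
\[
D_i=\max_{x_i\le j\le b_i}\big(-\partial_i^{x_i,j}u(z^+)\big)\ge0,\qquad L=\sum_{i\in A}D_i.
\]
If we raise the coordinates one at a time, every intermediate point is below $z^+$. So the first property follows from \eqref{dd}.

For $i\notin R\cup A$ we have $z_i^+=x_i$. Move all these coordinates of $z^+$ to the values that attain $D_i$. By \eqref{upper} this decreases $u$ by at least $\sum_{i\notin R\cup A}D_i$, so that sum is at most $3$ by (A1). The variable $D_i$ is independent of the random choices at coordinate $i$, and $\Pr[i\notin R\cup A]\ge1/4$. Hence $\sum_i\E D_i\le12$ and $\E L\le48q$. The second property follows by reflection, with $V\setminus R$ in place of $R$.
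\end{proof}

Let $d_i$ be the threshold of the up-cut drawn at coordinate $i$, with $d_i=a_i$ if no up-cut is drawn there. Define $d'$ in the same way from the down-cuts and $b$. The final points of Algorithm \ref{mark} satisfy $y\le d$ and $y'\ge d'$. Put
\begin{equation}
\Delta=\osc_{[a,d]}u,\qquad\Delta'=\osc_{[d',b]}u.
\end{equation}
Our second lower bound says that these are small, since otherwise a point below $d$, or above $d'$, could be hidden.

\begin{lem}\label{sparse}
$\E\Delta\le3\delta$ and $\E\Delta'\le3\delta$.
\end{lem}
\begin{proof}
Apply Lemma \ref{hide} with $M=3$, $\theta=\delta$, and $p$ a maximiser of $u$ on $[a,d]$. Fix $z\in B$ and let $X=\alpha(z\wedge d)$. If $z$ detects $p$, then $X>\xi$, where $\xi=\max\{\delta,\alpha(z)-3\}$. Note that $\alpha(z)\le\xi+3\le3001\,\xi$.

The terms $X_i=\min\{\alpha_i(z_i),\alpha_i(d_i)\}$ of $X$ are independent. Using $e^s-1\le se^s$ and summing over the up-cuts $e$ of coordinate $i$,
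\[
\E\exp(\beta X_i/2)\le1+\frac{\beta\alpha_i(z_i)}2\sum_e\sqrt{\rho_e}\le1+\beta\sqrt q\,\alpha_i(z_i).
\]
Since $3001\sqrt q<1/4$ and $\beta\delta/4=100\,\omega$, Markov's inequality gives
\[
\Pr[X>\xi]\le\exp\big(\beta\sqrt q\,\alpha(z)-\beta\xi/2\big)\le e^{-\beta\xi/4}\le e^{-100\omega}.
\]
Lemma \ref{hide} therefore shows that $u(p)-u(a)>2\delta$ with probability at most $e^{-99}$. By Lemma \ref{loss} with $x=z=a$, the minimum of $u$ on $[a,d]$ is at least $u(a)-L$. With (A1), we get $\E\Delta\le2\delta+3e^{-99}+48q\le3\delta$. The bound for $\Delta'$ follows by reflection.
\end{proof}

We can now show that the marked cuts have small weight, and that they are nevertheless enough to halve the defect. The first part rests on the observation, familiar from \cite{ccpv}, that few large marginals survive a random sample.

\begin{lem}\label{cell}
Fix $x\in B$, and let $B_x$ be the box of points of $B$ that satisfy the same marked cuts as $x$. With probability at least $1/2$, both $W\le1/\tau$ and $\gamma(B_x)\le1/2$.
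\end{lem}
\begin{proof}
\emph{The weight.} Consider the chain bound of $u$ on $[a,y]$ that raises the coordinates in order. Its increments in coordinate $i$ are those inspected at step $i$ of Algorithm \ref{mark}. If $y_i>a_i$, then $z_i\ge y_i$ was live, so the $i$th term of this modular function oscillates by more than $\tau$. The oscillation of a modular function on a box is the sum of the oscillations of its terms. By Lemma \ref{approx}, here it is at most $\Delta+2\gamma([a,y])\le5\Delta$. Together with the reflected statement, this gives
\begin{equation}\label{few}
\tau|I|\le5(\Delta+\Delta').
\end{equation}
Given the earlier draws, the probability that $i$ enters $I$ is the weight of its live cuts. So the expected total weight of the live cuts is $\E|I|$. The other marked cuts have weight at most $4q|I|$. By \eqref{few} and Lemma \ref{sparse}, $\tau\E W\le2\tau\E|I|\le60\delta$. Hence $\Pr[W>1/\tau]\le60\delta$.

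\emph{A narrow box.} Let $[s,t]$ be the range of coordinate $i$ in $B_x$. No marked cut separates $s$ from $t$. If $i\in I$, then no cut at all does so. In that case $\partial_i^{s,t}u(a)\le\tau$ and $\partial_i^{s,t}u(b)\ge-\tau$, so $w_i(B_x)\le2\tau$.

If $i\notin I$, let $j$ be the largest threshold of an up-cut in $(s,t]$, or $j=s$ if there is none. Such a cut is not live, and no up-cut has its threshold in $(j,t]$. Hence
\begin{equation}\label{twotau}
\partial_i^{s,t}u(y)\le\partial_i^{s,j}u(y)+\alpha_i(t)-\alpha_i(j)\le2\tau.
\end{equation}
By reflection, $\partial_i^{s,t}u(y')\ge-2\tau$.

Let $B^0$ be obtained from $B_x$ by fixing each coordinate $i\in I$ at $x_i$. Lemma \ref{drop} gives
\begin{equation}\label{freeze}
\gamma(B_x)\le\gamma(B^0)+2\tau|I|.
\end{equation}
Let $\pi(z)=(z\vee y)\wedge y'$ and $B^1=\pi(B^0)$. At most one cut is drawn at each coordinate, so $y\le y'$ and $B^1\subseteq[y,y']$. The map $\pi$ changes only coordinates in $I$, which are fixed in both boxes. By \eqref{twotau}, its reflection and \eqref{dd}, we have $\lambda(B^1)\le4\tau$. Lemma \ref{narrow} then gives
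\begin{equation}\label{quarter}
\gamma(B^1)\le\max\{48\delta,\,4800\,\omega\tau\}\le1/4.
\end{equation}

\emph{Comparing the boxes.} The box $B^1$ need not contain $x$, so we must carry \eqref{quarter} back to $B^0$. For any $z\in B$, submodularity gives
\[
u(z\vee y)-u(z)\le u(y)-u(z\wedge y)\le\Delta,
\]
and likewise $u(z\wedge y')-u(z)\le\Delta'$. So $u(\pi(z))-u(z)\le\Delta+\Delta'$. We use this at the two ends of $B^0$.

For the reverse direction, let $z_R$ be the corner of $B^0$ indexed by $R$. Since $x\in B^0$, this corner is at most $x$ outside $R$, at least $x$ on $R$, and equal to $x$ on $I$. Apply the first part of Lemma \ref{loss} to $z_R$, and then the second to $z_R\vee y$. This gives $u(z_R)-u(\pi(z_R))\le L+L'$. As $\pi(z_R)$ is the corresponding corner of $B^1$,
\[
\gamma(B^0)-\gamma(B^1)\le2\,\E_R(L+L')+2(\Delta+\Delta').
\]
Combining this with \eqref{few}, \eqref{freeze} and \eqref{quarter}, we get $\gamma(B_x)\le1/4+Z$, where
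\[
Z=12(\Delta+\Delta')+2\,\E_R(L+L')\ge0,\qquad\E Z\le72\delta+192q\le73\delta.
\]
Thus $\Pr[\gamma(B_x)>1/2]\le292\delta$. The two failure probabilities add up to at most $352\delta<1/2$.
\end{proof}

\begin{lem}\label{halving}
For every $x\in B$, Algorithm \ref{halve} returns a box that contains $x$ and has defect at most $1/2$ with probability at least $e^{-100/\tau}$.
\end{lem}
\begin{proof}
Let $\sigma(B)$ be this probability and let $\sigma_0=e^{-10/\tau}/8$. We prove, by induction on the size of a box $B\ni x$ with $\gamma(B)\le1$, that
\begin{equation}\label{induct}
\sigma(B)\ge\sigma_0e^{-4\beta\gamma(B)}.
\end{equation}
Since $4\beta=80/\tau$, this implies the lemma.

By Lemma \ref{cell}, with probability at least $1/4$ the first repetition has an accurate $\ell$, $W\le1/\tau$ and $\gamma(B_x)\le1/2$. Condition on any such estimate and marking. It suffices to show that the conditional probability of success is at least four times the right hand side of \eqref{induct}. Let $\mathcal C$ be the set of marked cuts that $x$ satisfies, and put $H=\sum_{e\in\mathcal C}1/\rho_e$.

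Suppose first that $H<8/\tau$. We have $\rho_e\ge\exp(-1/\rho_e)$ and $1-\rho_e\ge\exp(-2\rho_e)$. So the probability that the coin shows heads and exactly the cuts in $\mathcal C$ are selected is at least
\[
\tfrac12e^{-H-2W}\ge\tfrac12e^{-10/\tau}=4\sigma_0.
\]
The algorithm then returns $B_x$. This case includes boxes with a single point.

Suppose now that $H\ge8/\tau$. If the coin shows tails and $e\in\mathcal C$ is selected, the new box is smaller and contains $x$. By (A2), the right hand side of \eqref{induct} is multiplied by at least $\exp(2\beta\cdot\mathrm{gain}(e))=\rho_e^{-2}$. By induction, the probability of success is at least
\[
\frac12\sum_{e\in\mathcal C}\tau\rho_e\cdot\rho_e^{-2}\sigma_0e^{-4\beta\gamma(B)}=\frac{\tau H}2\,\sigma_0e^{-4\beta\gamma(B)}\ge4\sigma_0e^{-4\beta\gamma(B)}.\qedhere
\]
\end{proof}

\subsection{The main theorems and their consequences}
\begin{proof}[Proof of Theorem \ref{main}]
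Let $Q=Q_{\varepsilon/2000}(g)$ and $\omega_0=\lceil1+\ln(Q+1)\rceil$. Since $Q\le|\X|\le e^{K-1}$, we have $\omega_0\le K+1$. So a round of Algorithm \ref{restart} uses $\omega=\omega_0$ with probability at least $2^{-\omega_0}$. Condition on this and fix $x\in\X$.

Initially $x\in B$ and $\gamma(B)\le2=G$. At every call to Algorithm \ref{halve} we have $G>\varepsilon/2$, and therefore
\[
Q_{1/1000}(g/G)=Q_{G/1000}(g)\le Q.
\]
By Lemma \ref{halving} applied to $g/G$, the two properties $x\in B$ and $\gamma(B)\le G$ survive each halving of $G$ with conditional probability at least $\exp(-2\cdot10^6\omega_0)$. There are $\lceil\log_2(4/\varepsilon)\rceil$ halvings, and $\omega_0=O(\log(Q+2))$. So with probability at least $1/T$, for a suitable $C$, the final box contains $x$ and has defect at most $\varepsilon/2$.

The chain bound $h$ is always below $g$, and it agrees with $h_B$ on $B$. Lemma \ref{approx} now gives \eqref{cover}. The running time is polynomial because $\omega\le K+1$.

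Finally, apply \eqref{cover} to a minimiser $x^*$ of $v$. In a successful round, the recorded point $\hat x$ satisfies
\[
v(\hat x)\le f(\hat x)-h(\hat x)\le f(x^*)-h(x^*)\le v(x^*)+\varepsilon.
\]
All $t$ rounds fail with probability at most $(1-1/T)^t\le e^{-t/T}$.
\end{proof}

The samples also approximate $g$ everywhere. For general submodular functions this cannot be done with polynomially many queries \cite{ghim}. At fixed accuracy, we find that it can be done as soon as a short and slightly more accurate approximation of the right form exists.

\begin{cor}\label{learn}
In the setting of Theorem \ref{main}, the maximum of $\lceil2KT\rceil$ independent samples $h$ lies between $g-\varepsilon$ and $g$ on all of $\X$ with probability at least $2/3$. Moreover,
\begin{equation}
N_\varepsilon(g)\le\lceil2KT\rceil\le\big(KN_{\varepsilon/2000}(g)\big)^{O(\log(1/\varepsilon))}.
\end{equation}
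\end{cor}
\begin{proof}
Each point is missed with probability at most $e^{-2K}$, and $|\X|\le e^{K-1}$. The last inequality follows from \eqref{easy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Since $Q_\varepsilon$ and $N_\varepsilon$ are nonincreasing in $\varepsilon$, we may assume $\varepsilon\le1/2$. Under (a), the number $T$ is polynomial in $K$ for each fixed $\varepsilon$. Theorem \ref{main} then gives (c), and Corollary \ref{learn} gives (b). Conversely, (b) implies (a) by \eqref{easy}, and (c) implies (a) because each round makes polynomially many queries.
\end{proof}

\begin{cor}
Let $g$ be submodular with values in $\{0,\ldots,M\}$, where $M\ge1$. For every real-valued submodular $f$, an exact minimiser of $f-g$ is found with probability at least $2/3$ in $(Q_0(g)+2)^{O(\log(2M))}$ rounds.
\end{cor}
\begin{proof}
Run Algorithm \ref{restart} on $f/M$ and $g/M$ with $\varepsilon=1/(2M)$. Chain bounds of $g$ take integer values, so one that is within $1/2$ of $g$ at a minimiser is tight there.
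\end{proof}

We next show that the exponent in \eqref{cover} has the right order.

\begin{theorem}\label{tight}
For every integer $k\ge9$ and $\varepsilon=1/k$, there is a submodular $g$ with values in $[0,1]$ for which the following holds. Any cover of $\X$ by boxes, on each of which $0\le g-h\le\varepsilon$ for some modular $h$, has at least $(Q_0(g)+2)^{\Omega(\log(1/\varepsilon))}$ members. The same bound holds for any number $T$ for which some random pair $(B,h)$ with $h\le g$ satisfies the inequality in \eqref{cover} at every $x$.
\end{theorem}
\begin{proof}
On $\{0,\ldots,k-1\}^{2k}$, let $g(x,y)=k^{-2}\sum_{j=1}^k|x_j-y_j|$. Each term is a convex function of a difference, so $g$ is submodular. It is the maximum of $2^k$ modular functions, so $Q_0(g)\le2^{O(k)}$ by \eqref{easy}.

There are $k^k$ diagonal points $x=y$. If a box of the stated kind meets the diagonal, it does so in a product of intervals of lengths $r_1,\ldots,r_k$. It then contains the product of the corresponding squares, whose defect is $k^{-2}\sum_jr_j$. This defect is at most $2\varepsilon$, so $\sum_jr_j\le2k$. The box thus contains $\prod_j(r_j+1)\le3^k$ diagonal points. Hence both the size of a cover and the number $T$ are at least $(k/3)^k\ge k^{k/2}$.
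\end{proof}

\subsection{Constrained Optimisation}
The guarantee \eqref{cover} holds at every point, and in particular at a minimiser of $v$ over any feasible set $\mathcal F\subseteq\X$. If $f-h$ can be minimised over $\mathcal F$ for each modular $h$, we therefore get error $\varepsilon$ over $\mathcal F$ with the same number of rounds and the same probability. This covers sublattices \cite{schrijver} and a parity constraint on $\sum_ix_i$ \cite{gr}. When $f$ is modular it also covers a budget $\sum_ix_i\le r$, by dynamic programming. So a class that satisfies Theorem \ref{char} also has an approximation scheme under each of these constraints. We claim no converse, as a constraint may exclude the part of the lattice where $g$ is hard.

\section{Conclusion}
The modular lower bounds used in \cite{nb,ib,mp} were introduced to reach local minima. We have shown that, sampled in the right way, they also reach approximate global minima. For $g$ with values in $[0,1]$ and any fixed additive error, the cost is polynomial in that of the best oracle algorithm for that $g$ at a constant fraction of the error. This determines which classes of such functions admit an approximation scheme for all $f$.

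The result has some limits. The constant $C$ that our proof gives is very large. The algorithm does not certify its answer, so a bound on the query complexity is needed to know when to stop. The comparison is with the worst $f$ for the given $g$, and a particular pair may be much easier.

Theorem \ref{tight} shows that the factor $\log(1/\varepsilon)$ is necessary for boxes, but its example has few modular lower bounds. We do not know whether $N_\varepsilon(g)$ is bounded by a fixed polynomial in $K$, $1/\varepsilon$ and $Q_0(g)$. A proof would have to use sublattices more general than boxes.

\end{document}
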